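\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\mA{\mathcal{A}}
\def\mG{\mathcal{G}}
\def\mL{\mathcal{L}}
\def\mP{\mathcal{P}}
\def\mY{\mathcal{Y}}
\def\md{\mathrm{d}}

\title{The sharp trade-off between stiffness and nonnormality\\ in spectral Poisson solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ultraspherical Poisson solver of \citet{qin} has a shorter spectral interval than its symmetric predecessor, at the price of nonnormal matrices. We determine how far this exchange can be taken. Consider all discretizations of the Dirichlet operator $-\md^2/\md x^2$ on $[-1,1]$ that are exact on polynomials of degree $n$ and have spectrum in $(0,\rho]$, where $n$ is large and $\rho\ge n^2$. We prove that their least eigenvector condition number $\kappa$ in $L^2$ is $\exp(\Phi+\mathcal{O}(\log(2+\Phi)))$, where $\Phi$ is an explicit integral lying between $1$ and $1.06$ times $n^2/(2\sqrt\rho)$. An explicit tau method attains this rate. Hence the smallest spectral radius is asymptotically $n^4/(4\log^2\kappa)$ for $1\ll\log\kappa\ll n$, and reaching $\rho=n^2$ costs $\kappa=(1.698\ldots)^n$ up to a power of $n$. The asymptotic law extends, with the same constant, to arbitrary linear discretizations with positive spectrum that are accurate for analytic data. We also show that, in the worst case over initial errors, no exact discretization and no choice of shifts improves on the leading term $(4/\pi^2)\log n\log(1/\epsilon)$ of the ADI iteration count, provided that $\epsilon\le1/5$ and $\log(1/\epsilon)=n^{o(1)}$.
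\end{abstract}

\section{Introduction}\label{sec:intro}

A tensor product discretization turns the Poisson problem
\begin{align}\label{poisson}
 -u_{xx}-u_{yy}=f,\quad (x,y)\in[-1,1]^2,\qquad u(\pm1,\cdot)=u(\cdot,\pm1)=0,
\end{align}
into a Sylvester equation
\begin{align}\label{sylvester}
 AX+XA^T=F,
\end{align}
where $A$ represents $-\md^2/\md x^2$ with Dirichlet conditions. The standard error bound for the alternating direction implicit (ADI) method involves two features of $A$: an interval that contains its spectrum, and the condition number $\kappa$ of its eigenvectors. The right end $\rho$ of the interval is the stiffness, which also limits explicit time steps for the heat and wave equations. For the usual methods based on polynomials of degree $n$, it has order $n^4$, although the $n$-th eigenvalue of the differential operator has order $n^2$.

The solver of \citet{for} has $\kappa=1$ in $L^2$ and $\rho\approx0.0253\,n^4$. \citet{qin} replaces its test functions with those of the ultraspherical spectral (US) method \citep{olv} and proves $\rho\le0.0155\,n^4$ for large $n$. The new matrices are nonnormal, but $\kappa$ is reported to be harmless, and the shorter interval saves iterations. This raises two questions. How much more of the spectrum can be removed by accepting a larger $\kappa$? Can the leading term of the iteration count be lowered in this way?

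Earlier work on large eigenvalues concerns particular families. For the second derivative, collocation and Legendre methods are studied by \citet{wei} and \citet{van}, and Jacobi tau methods by \citet{cha}. Recently, \citet{bur} gave a determinant formula for arbitrary tau polynomials and examined the eigenvalues of order $n^4$ in the Gegenbauer case. The closest precedent for our question involves the first derivative. \citet{tal} found a Legendre method whose eigenvalues are $\mathcal O(n)$ rather than $\mathcal O(n^2)$, and \citet{tru} showed that they are too sensitive for this to be of use; see also \citet{dub} and \citet{emb}. The mapped method of \citet{kos} reduces the stiffness by leaving the polynomials. For an arbitrary polynomial method for the second derivative, the only bound that we know of is the elementary one, $\kappa\rho\ge\|A\|\ge cn^4$. It leaves room for a method with $\rho=\mathcal O(n^2)$ and $\kappa=\mathcal O(n^2)$.

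We show that the true price is exponential and find its rate. Let $\kappa_*(n,\rho)$ be the infimum of $\kappa$, measured in $L^2$, over all discretizations that have spectrum in $(0,\rho]$ and are exact to degree $n$ (Definition~\ref{def:exact}). This class allows any test space. For $\rho\ge n^2$, put
\begin{align}\label{Phi}
 \Omega=\frac{n^2}{2\sqrt\rho},\qquad
 \Phi=\frac2\pi\int_0^{n/\sqrt\rho}\bigl(n-t\sqrt\rho\bigr)K(t)\,\md t,
\end{align}
where $K(t)$ is the complete elliptic integral of the first kind with modulus $t$. Then $\Omega\le\Phi\le1.06\,\Omega$, and we prove that
\begin{align}\label{main}
 \bigl|\log\kappa_*(n,\rho)-\Phi\bigr|\le C\log(2+\Omega),\qquad n\ge n_0,\quad\rho\ge n^2,
\end{align}
with absolute constants $C$ and $n_0$. Polynomial growth of $\kappa$ therefore lowers the stiffness by a factor of order $\log^2n$, and by no more. The second question has a negative answer even when $\kappa$ is unrestricted. For any exact discretization and any shifts, if $k$ ADI steps reduce every initial error in $L^2$ by a factor $\epsilon\le1/5$, then
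\begin{align}\label{mainadi}
 k\ge\frac4{\pi^2}\log\frac{n}{46(k+1)^2}\,\log\frac1\epsilon .
\end{align}
Finally, we remove the restriction to polynomials. Among all linear discretizations with positive spectrum and accuracy $\epsilon$ for data analytic in a Bernstein ellipse with parameter $R$, the least stiffness is asymptotically $(\log_R(1/\epsilon))^4/(4\log^2\kappa)$ when $1\ll\log\kappa\ll\log(1/\epsilon)$.

Several ideas come from elsewhere. We regard a change of test space as feedback applied to the Legendre--Galerkin operator. The lower bound in \eqref{main} is then a form of Bode's sensitivity integral \citep{fre}. The upper bound is a pole placement, a problem known to be ill-conditioned \citep{meh}, which we carry out with Chebyshev--Markov rational functions \citep{bor}. The proof of \eqref{mainadi} uses the link between Cauchy matrices and Zolotarev numbers in \citet{bec}; for ADI on discrete spectra, see also \citet{gry}. The passage from analytic data to polynomials follows the impossibility theorems of \citet{pla} and \citet{adc}.

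Section~\ref{sec:poly} defines the class of methods and locates the eigenvalues of the Legendre--Galerkin operator. Both halves of \eqref{main} are proved in Section~\ref{sec:trade}, and \eqref{mainadi} in Section~\ref{sec:adi}. Section~\ref{sec:more} treats nonpolynomial discretizations, other boundary conditions and other orders. Open points are collected in the last section.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the complex space $L^2=L^2(-1,1)$. Vectors carry the Euclidean norm, and operators and matrices the induced norm. The spectrum is $\sigma(\cdot)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $n\ge n_0$ is assumed throughout. We abbreviate
\begin{align*}
 \omega=2+\Omega,\qquad b_j=4^{-j}\binom{2j}{j},\qquad\text{so that}\quad\sum_{j\ge0}b_jx^j=(1-x)^{-1/2}.
\end{align*}

\section{Polynomial spectral methods}\label{sec:poly}

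Let $W_n$ be the space of polynomials of degree at most $n$ that vanish at $\pm1$. A spectral method has to return $-u''$ to its trial space. We ask only that it leave $-u''$ unchanged when $-u''$ already lies in $W_n$.

\begin{definition}\label{def:exact}
A linear operator $\mA$ on a finite-dimensional space $V$ with $W_n\subset V\subset L^2$ is \emph{exact to degree $n$} if $\mA u=-u''$ whenever $u\in W_n$ and $u''\in W_n$. For any operator $\mA$ on $V$, we let $\kappa(\mA)$ be the infimum of $\|U\|\|U^{-1}\|$ over all matrices $U$ that diagonalize $\mA$ in an orthonormal basis of $V$. If there is none, $\kappa(\mA)=\infty$.
\end{definition}

Take the trial space $W_n$ and any $n-1$ test functionals for which the mass matrix is nonsingular. The resulting operator maps $u$ to a projection of $-u''$ onto $W_n$, so it is exact to degree $n$. This covers Galerkin, Petrov--Galerkin, tau and collocation methods, including those of \citet{for} and \citet{qin}. We shall use the standard bounds
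\begin{align}\label{bf}
 \|(\mA-z)^{-1}\|\le\frac{\kappa(\mA)}{\operatorname{dist}(z,\sigma(\mA))},\qquad
 \|\mA^k\|\le\kappa(\mA)\max_{\lambda\in\sigma(\mA)}|\lambda|^k .
\end{align}

\subsection{Legendre--Galerkin operator}\label{subsec:leg}

The space $W_n$ is the orthogonal sum of its even and odd parts. Fix $d\in\{n-1,n\}$, and let $W$ be the part with the parity of $d$. Its dimension is $\lfloor d/2\rfloor$. With $P_{d+1}$ the Legendre polynomial, put
\begin{align*}
 Q=P_{d+1}',\qquad N=Q(1)=\tfrac12(d+1)(d+2),\qquad \ell(u)=u''(1)/\sqrt N\quad(u\in W).
\end{align*}
Integration by parts gives
\begin{align}\label{repro}
 \langle v,Q\rangle=2v(1)
\end{align}
for each polynomial $v$ of degree at most $d$ with the parity of $d$. Hence
\begin{align*}
 \mL u=-u''+u''(1)\,Q/N
\end{align*}
is the orthogonal projection of $-u''$ onto $W$. Since $\langle\mL u,v\rangle=\langle u',v'\rangle$ on $W$, the operator $\mL$ is self-adjoint, and its eigenvalues are at least $\pi^2/4$. Every $\mA$ that is exact to degree $n$ satisfies
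\begin{align}\label{agree}
 \mA u=\mL u\qquad\text{for all }u\text{ in the hyperplane }\ker\ell\subset W.
\end{align}
Conversely, \eqref{agree} for both parities implies exactness.

The relation between Legendre methods and Bessel functions is classical \citep{dub,van}. We derive the form that we need. For $\xi>0$, write
\begin{align*}
 \sum_{j=0}^{d+1}P_{d+1}^{(j)}(1)\,(\mathrm i/\xi)^j=M(\xi)e^{\mathrm i\phi(\xi)},\qquad M>0,\quad\phi(\infty)=0,
\end{align*}
with $\phi$ continuous. The sum equals $\mathrm i^{d+2}\xi e^{-\mathrm i\xi}\mathsf h^{(1)}_{d+1}(\xi)$, where $\mathsf h^{(1)}_{d+1}$ is the spherical Hankel function. The formulas for its modulus and Wronskian \citep[\S\S10.49--10.50]{nist} read
\begin{align}\label{modulus}
 M^2=\sum_{j=0}^{d+1}b_jx^j\prod_{i=0}^{j-1}\Bigl(1-\frac{i(i+1)}{2N}\Bigr),\quad x=\frac{2N}{\xi^2},
 \qquad -\phi'=1-\frac1{M^2}.
\end{align}
Thus $M^2\ge1+x/2$, and $M^2\le(1-x)^{-1/2}$ if $x<1$. It follows that
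\begin{align}\label{slope}
 \frac{N}{\xi^2+N}\le-\phi'(\xi)\le\frac{2N}{\xi^2},\qquad\xi>0 .
\end{align}

\begin{lemma}\label{lem:eig}
The eigenvalues of $\mL$ are simple. They are the numbers $\lambda_j=\xi_j^2$, where $\xi_1>\xi_2>\cdots$ are all the positive zeros of $\sin\phi$. We have $\phi(\xi_j)=j\pi$ and $\xi_j\le2N/(j\pi)$. Real orthonormal eigenfunctions $e_j$ can be chosen so that
\begin{align}\label{weights}
 \ell(e_j)=\lambda_j\theta_j,\qquad\theta_j>0,\qquad 1\le\theta_j^{-2}\le\sum_{i=0}^{d}(2N/\lambda_j)^i .
\end{align}
\end{lemma}

\begin{proof}
If $\mL u=\lambda u$, then $u''+\lambda u$ is a multiple of $Q$. For $\lambda=\xi^2>0$, the only polynomial solution of $u''+\lambda u=\lambda Q$ is $u=\sum_i(-\lambda)^{-i}Q^{(2i)}$, and
\begin{align*}
 u(1)=\xi M\sin\phi,\qquad u'(1)=\lambda(1-M\cos\phi).
\end{align*}
So $\lambda$ is an eigenvalue exactly when $\sin\phi=0$, and it is simple. By \eqref{slope}, $\phi$ decreases strictly to $0$ and $\phi(\xi)\le2N/\xi$. This gives the claims about $\xi_j$.

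The derivative $\dot u$ of $u$ with respect to $\lambda$ satisfies $\dot u''+\lambda\dot u=Q-u$. At an eigenvalue, we multiply this by $u$, integrate by parts and use \eqref{repro}. Since $\dot u(1)=\frac12M\phi'\cos\phi$ there,
\begin{align*}
 \|u\|^2=2\dot u(1)\bigl(u'(1)-\lambda\bigr)=-\lambda M^2\phi'=\lambda(M^2-1).
\end{align*}
Also $u''(1)=\lambda N$. For $e_j=u/\|u\|$ we obtain $\theta_j^{-2}=2(M^2-1)/x$, and \eqref{modulus} gives \eqref{weights}.
\end{proof}

\subsection{Distribution of the eigenvalues}\label{subsec:dist}

For $\xi\ge n$, we compare $\phi$ with the Debye phase
\begin{align*}
 \phi_0(\xi)=\int_\xi^\infty\Bigl(1-\sqrt{1-n^2/t^2}\Bigr)\md t
 =\sum_{j\ge0}\frac{b_j\,n^{2j+2}\xi^{-2j-1}}{(2j+1)(2j+2)} .
\end{align*}

\begin{lemma}\label{lem:phase}
$|\phi(\xi)-\phi_0(\xi)|\le C$ for all $\xi\ge n$.
\end{lemma}

\begin{proof}
The coefficient of $x^j$ in $M^2$ is at least $b_j(1-(j^3-j)/(6N))$ for every $j\ge0$. Summing gives an absolute constant $C_1$ such that
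\begin{align*}
 M^2\ge(1-x)^{-1/2}\Bigl(1-\frac{C_1x}{N(1-x)^3}\Bigr),\qquad0<x<1 .
\end{align*}
Let $\delta=(2C_1/N)^{1/3}\le1/2$ and $E=M^{-2}-\sqrt{(1-x)_+}\ge0$. If $x\le1-\delta$, then $E\le CxN^{-1}(1-x)^{-5/2}$. If $x\ge1-\delta$, then $E\le2\sqrt\delta$, because $M$ increases with $x$. The latter case occupies an interval of length at most $C(1+n\delta)$ in $\xi\ge n$. As $|\md\xi|=\frac12\sqrt{2N}x^{-3/2}\md x$, we have
\begin{align*}
 \int_n^\infty E\,\md\xi\le C(1+n\delta)\sqrt\delta+\frac{C}{\sqrt N}\int_0^{1-\delta}\frac{\md x}{x^{1/2}(1-x)^{5/2}}\le C .
\end{align*}
It remains to replace $2N$ by $n^2$. The function $1-\sqrt{(1-a^2/\xi^2)_+}$ increases with $a>0$, and its integral over $\xi>0$ is $\pi a/2$. Since $0\le\sqrt{2N}-n\le3/2$, the replacement costs at most $3\pi/4$.
\end{proof}

Both halves of \eqref{main} depend on the Green potential of the eigenvalues that have to be removed. For $y,t\in[0,1]$ with $y\neq t$, define
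\begin{align}\label{green}
 \eta(y)=\sqrt{1-y^2},\qquad
 g(y,t)=\log\frac{\eta(y)+\eta(t)}{|\eta(y)-\eta(t)|}\le\log\frac4{(y-t)^2}.
\end{align}
This is the Green function of the complement of $[0,1]$, evaluated at $y^{-2}$ and $t^{-2}$. From $K(t)=\frac\pi2\sum_jb_j^2t^{2j}$, we get
\begin{align}\label{series}
 \Phi=\sum_{j\ge0}\gamma_jb_j,\qquad\phi_0(\sqrt\rho/y)=\sum_{j\ge0}\gamma_jy^{2j+1},\qquad
 \gamma_j=\frac{2\Omega\,b_j\,(n^2/\rho)^j}{(2j+1)(2j+2)} .
\end{align}
So $\Phi/\Omega$ increases with $n^2/\rho$, starting from $1$. Recall that $\int_0^1K(t)\,\md t=2G$ and $\int_0^1tK(t)\,\md t=1$, where $G$ is Catalan's constant. At $\rho=n^2$ this gives $\Phi=(4G-2)n/\pi=(0.5296\ldots)n$. Hence $\Omega\le\Phi\le1.06\,\Omega$.

It will be convenient to let the cutoff lie slightly below $\sqrt\rho$. For $\rho\ge n^2$, call $\hat\xi\in(0,\sqrt\rho\,]$ \emph{admissible} if $\phi(\hat\xi)\le\phi(\sqrt\rho)+\pi$. By \eqref{slope}, $-\phi'\ge1/3$ on $(0,n]$, and $-\phi'\ge N/(2\xi^2)$ on $[n-10,\infty)$. An admissible cutoff therefore satisfies
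\begin{align}\label{admissible}
 \hat\xi\ge n-10,\qquad\frac N{\hat\xi}\le\frac N{\sqrt\rho}+2\pi\le C\omega,\qquad
 0<\frac{\md}{\md y}\phi(\hat\xi/y)\le\frac{2N}{\hat\xi}\le C\omega .
\end{align}
Let $J$ be the number of indices with $\xi_j>\hat\xi$, and put $y_j=\hat\xi/\xi_j$. By \eqref{admissible}, $J\le C\omega$, and the points $y_j$ are at least $c/\omega$ apart.

\begin{lemma}\label{lem:pot}
For $\rho\ge n^2$ and every admissible cutoff,
\begin{align}\label{pot}
 \sum_{i\le J}g(0,y_i)\ge\Phi-C\log\omega,\qquad
 \sum_{i\le J,\ i\ne j}g(y_j,y_i)\le\Phi+C\log\omega\quad(j\le J).
\end{align}
\end{lemma}

\begin{proof}
For $0<t<1$, let $\chi(t)=\lfloor\phi(\hat\xi/t)/\pi\rfloor$ be the number of $y_i\le t$, and let $\chi_0(t)=\phi_0(\sqrt\rho/t)/\pi$. By \eqref{slope} and \eqref{admissible}, $|\phi(\hat\xi/t)-\phi(\sqrt\rho/t)|\le4\pi$. Lemma~\ref{lem:phase} and the definition of $\phi_0$ then give
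\begin{align}\label{discrepancy}
 |\chi-\chi_0|\le C,\qquad\Omega/\pi\le\chi_0'\le2\Omega/\pi .
\end{align}

We first study $\Psi(y)=\int_0^1g(y,t)\,\md\chi_0(t)$ for $0\le y<1$. We have $g(y,1)=0$ and $\partial_tg=-2t\eta(y)/(\eta(t)(t^2-y^2))$. Integration by parts yields
\begin{align*}
 \frac1\pi\int_0^1g(y,t)\,\md(t^{2j+1})
 =\frac{2\eta(y)}\pi\,\mathrm{p.v.}\!\int_0^1\frac{t^{2j+2}\,\md t}{\eta(t)(t^2-y^2)}
 =\eta(y)\sum_{i=0}^jb_{j-i}\,y^{2i}.
\end{align*}
Here we used $\frac2\pi\int_0^1t^{2i}\eta(t)^{-1}\md t=b_i$ and, for $y>0$, $\mathrm{p.v.}\int_0^1\eta(t)^{-1}(t^2-y^2)^{-1}\md t=0$. By \eqref{series},
\begin{align*}
 \Psi(y)=\eta(y)\sum_{i\ge0}y^{2i}\sum_{j\ge i}\gamma_jb_{j-i}.
\end{align*}
The inner sum equals $\Phi$ for $i=0$. For $i\ge1$ it is at most $2\Omega b_i(\log2-\frac12)\le\Phi b_i$, because the $b_j$ decrease from $b_0=1$. As $\eta(y)\sum_ib_iy^{2i}=1$, we conclude that $\Psi(y)\le\Psi(0)=\Phi$.

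Now let $h=C_2\log\omega$ and $g_h=\min(g,h)$. By \eqref{green} and the separation of the $y_i$, we can fix an absolute $C_2\ge2$ so that $g(y_j,y_i)\le h$ for $i\ne j$. The function $g_h(y,\cdot)$ increases on $[0,y]$ and decreases to $0$ on $[y,1]$, so its total variation is at most $2h$. Integration by parts and \eqref{discrepancy} give
\begin{align*}
 \Bigl|\sum_{i\le J}g_h(y,y_i)-\int_0^1g_h(y,t)\,\md\chi_0(t)\Bigr|\le Ch .
\end{align*}
Taking $y=y_j$ proves the second inequality in \eqref{pot}. Taking $y=0$ proves the first, since
\begin{align*}
 \int_0^1(g-g_h)(0,t)\,\md\chi_0(t)\le\frac{2\Omega}\pi\int_0^1\Bigl(\log\frac4{t^2}-h\Bigr)_+\md t\le C\Omega e^{-h/2}\le C.
\end{align*}
\end{proof}

\section{Stiffness and conditioning}\label{sec:trade}

\subsection{Lower bound}\label{subsec:lower}

By \eqref{agree}, an exact method can differ from $\mL$ in only one direction of $W$. Each eigenvalue of $\mL$ that it removes becomes a zero of one scalar function, and Jensen's formula turns these zeros into growth of the resolvent.

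\begin{theorem}\label{thm:lower}
Let $n\ge n_0$ and $\rho\ge n^2$, and let $\mA$ be exact to degree $n$.
\begin{enumerate}
\item[(i)] If $\sigma(\mA)\subset[0,\rho]$, then $\log\kappa(\mA)\ge\Phi-C\log(2+\Omega)$.
\item[(ii)] If $\sigma(\mA)\subset\{z\in\mathbb C:|z|\le\rho\}$, then $\log\kappa(\mA)\ge\frac2\pi\Omega-C\log(2+\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $d=n$ and $\hat\xi=\sqrt\rho$, and write $\kappa=\kappa(\mA)$. If $J=0$, then $\Phi\le C\log\omega$ by \eqref{pot} and there is nothing to prove. Assume $J\ge1$. Let $v\in W$ be a unit vector orthogonal to $\ker\ell$, and define
\begin{align}\label{sens}
 S(z)=\bigl\langle(\mA-z)^{-1}(\mL-z)v,\,v\bigr\rangle .
\end{align}
This function is analytic off $\sigma(\mA)$, and $S(\infty)=1$. By \eqref{agree}, the map $(\mA-z)^{-1}(\mL-z)$ fixes every element of $\ker\ell$. For $j\le J$, write $e_j=\alpha v+u$ with $u\in\ker\ell$. Then $\alpha\ne0$ by \eqref{weights}, and
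\begin{align*}
 0=\bigl\langle(\mA-\lambda_j)^{-1}(\mL-\lambda_j)e_j,\,v\bigr\rangle=\alpha S(\lambda_j)+\langle u,v\rangle=\alpha S(\lambda_j).
\end{align*}
So $S$ vanishes at $\lambda_1,\dots,\lambda_J$.

(i) The map $z=\rho(1+\zeta)^2/(4\zeta)$ takes the unit disc onto the complement of $[0,\rho]$ in the Riemann sphere, and takes $0$ to $\infty$. The preimage of $\lambda_j$ is
\begin{align*}
 \zeta_j=\frac{1-\eta(y_j)}{1+\eta(y_j)}=e^{-g(0,y_j)} .
\end{align*}
Let $r=e^{-1/J}$. The identity $z-\frac\rho2(1+\cos t)=\rho(\zeta-e^{\mathrm it})(\zeta-e^{-\mathrm it})/(4\zeta)$ shows that $\operatorname{dist}(z,[0,\rho])\ge\rho(1-r)^2/4$ for $|\zeta|\le r$. Hence, by \eqref{bf},
\begin{align}\label{resolvent}
 \|(\mA-z)^{-1}\|\le16\kappa J^2/\rho,\qquad|\zeta|\le r .
\end{align}
On $|\zeta|=r$ we also have $\|\mL-z\|\le\lambda_1+3\rho\le C\omega^2\rho$, so $|S|\le C\kappa\omega^4$ there. Jensen's formula gives
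\begin{align}\label{jensen}
 \log(C\kappa\omega^4)\ge\sum_{j\le J}\log^+\frac r{\zeta_j}\ge\sum_{j\le J}\log\frac1{\zeta_j}-1,
\end{align}
and the first inequality in \eqref{pot} completes the proof.

(ii) Use $z=\rho/\zeta$ instead. The bounds \eqref{resolvent} and \eqref{jensen} remain valid, now with $\zeta_j=y_j^2$. By \eqref{discrepancy},
\begin{align*}
 \sum_{j\le J}\log\frac1{y_j^2}=\int_0^1\frac{2\chi(t)}t\,\md t
 \ge\int_{1/\omega}^1\frac{2(\Omega t/\pi-C)}t\,\md t\ge\frac2\pi\Omega-C\log\omega .
\end{align*}
\end{proof}

\subsection{Optimal tau method}\label{subsec:upper}

The lower bound suggests a construction. We keep the eigenvalues of $\mL$ below the cutoff and move the others to points where a Chebyshev--Markov rational function takes a common value. This value is chosen to keep the moved eigenvalues away from those that stay.

\begin{theorem}\label{thm:upper}
For $n\ge n_0$ and $\rho\ge n^2$, there is a real operator $\mA$ on $W_n$ that is exact to degree $n$ and satisfies
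\begin{align*}
 \sigma(\mA)\subset[\tfrac12,\rho],\qquad\log\kappa(\mA)\le\Phi+C\log(2+\Omega).
\end{align*}
\end{theorem}

\begin{proof}
The condition number of an orthogonal sum is at most the larger of the two condition numbers, so it suffices to treat one parity class $W$. Choose an admissible cutoff with $\phi(\hat\xi)\in\frac\pi2+\pi\mathbb Z$. One exists because $\phi(n-10)>\phi(n)+\pi$. Then $\phi(\hat\xi)=(J+\frac12)\pi$. If $J=0$, take $\mA=\mL$. Assume $J\ge1$.

\emph{Step 1: scaling.} Put $\mu_j=\lambda_j/\hat\xi^2$ and $w_j=\mu_j\theta_j$. A polynomial $u=\sum_ju_je_j$ lies in $\ker\ell$ exactly when $\sum_jw_ju_j=0$. For $j\le J$, put $\eta_j=\eta(y_j)=\sqrt{1-1/\mu_j}$. We claim that
\begin{align}\label{sizes}
 w_j\le\mu_j\le C\omega^2/j^2\quad\text{for all }j,\qquad
 \min\{\mu_j-1,\ \eta_j^2,\ w_j^2\}\ge c/\omega\quad\text{for }j\le J.
\end{align}
The upper bounds follow from Lemma~\ref{lem:eig} and \eqref{admissible}. Since $\phi(\hat\xi)-\phi(\hat\xi/y_J)=\pi/2$, \eqref{admissible} gives $1-y_J\ge c/\omega$. This bounds $\mu_j-1$ and $\eta_j^2$ from below. For $w_j\ge\theta_j$ we use \eqref{weights}. If $2N/\lambda_j\le1/2$, then $\theta_j^{-2}\le2$. Otherwise $\hat\xi<2\sqrt N$, so $n\le C\omega$ by \eqref{admissible}. In that case $2N/\lambda_j\le(n+2)^2/(n-10)^2$ gives $\theta_j^{-2}\le Cn\le C\omega$.

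\emph{Step 2: the new eigenvalues.} Define
\begin{align*}
 \Theta(z)=\frac{B(s)+B(-s)}2,\qquad B(s)=\prod_{j\le J}\frac{\eta_j+s}{\eta_j-s},\qquad s^2=1-\frac1z .
\end{align*}
Being even in $s$, this is a rational function of $z$. It has simple poles at $\mu_1,\dots,\mu_J$ and no other pole on the Riemann sphere, so its degree is $J$. Since $\md s/\md z=1/(2sz^2)$, the second inequality in \eqref{pot} gives
\begin{align}\label{residue}
 \bigl|\operatorname{Res}_{\mu_j}\Theta\bigr|=2\eta_j^2\mu_j^2\prod_{i\le J,\ i\ne j}\frac{\eta_i+\eta_j}{|\eta_i-\eta_j|}\le\omega^Ce^\Phi .
\end{align}
For $0<z<1$ and $\tau=\sqrt{1/z-1}$, we have
\begin{align*}
 \Theta(z)=\cos\psi(z),\qquad\psi(z)=2\sum_{j\le J}\arctan\frac\tau{\eta_j},\qquad
 -\psi'(z)=\sum_{j\le J}\frac{\eta_j}{(\eta_j^2+\tau^2)\tau z^2}.
\end{align*}
The angle $\psi$ decreases from $J\pi$ to $0$. Let $E=\sum_{j\le J}1/\eta_j\le\omega^C$. From $\eta_j^2/z\le\eta_j^2+\tau^2\le1/z$ and $\arctan t\le t$, we obtain
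\begin{align}\label{angle}
 2\eta_1\le\frac{\eta_1}{\tau z}\le|\psi'|\le\frac E{\tau z},\qquad\psi\le2E\tau,\qquad J\pi-\psi\le\frac{2J}\tau .
\end{align}
We bound $|\sin\psi|$ by $\psi$ when $z\ge1/2$, and by $J\pi-\psi$ when $z\le1/2$. This shows that $|\Theta'|\le4E^2$ on $(0,1)$.

For $t\in[-\frac12,\frac12]$, the equation $\Theta(z)=t$ has $J$ solutions $\nu_1,\dots,\nu_J$ in $(0,1)$, and hence no others on the Riemann sphere. At these points $|\sin\psi|\ge\sqrt3/2$ and $J\pi-\psi\ge\pi/3$. By \eqref{angle},
\begin{align}\label{nodes}
 |\Theta'(\nu_i)|\ge\eta_1\ge\omega^{-C},\qquad\nu_i\ge\nu_*:=\frac1{1+4J^2}.
\end{align}
By \eqref{sizes}, at most $C\omega^2$ indices $j>J$ have $\mu_j\ge\nu_*/2$. We fix $t\in[-\frac12,\frac12]$ at distance at least $c/\omega^2$ from the corresponding values $\Theta(\mu_j)$. Then
\begin{align}\label{gap}
 |\nu_i-\mu_j|\ge\omega^{-C}\qquad\text{for all }i\text{ and }j.
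\end{align}
For the indices just mentioned, this follows from the bound on $\Theta'$. For the other $j>J$ it follows from \eqref{nodes}, and for $j\le J$ from \eqref{sizes}.

\emph{Step 3: the left eigenvectors.} For $u=\sum_ju_je_j\in W$, define
\begin{align*}
 F_u(z)=\sum_j\frac{w_ju_j}{z-\mu_j},\qquad
 \mY u=\bigl(F_u(\nu_1),\dots,F_u(\nu_J),\,u_{J+1},\dots,u_{\lfloor d/2\rfloor}\bigr).
\end{align*}
By \eqref{sizes} and \eqref{gap}, $\|\mY\|\le\omega^C$. To bound the inverse, let $F^+$ consist of the terms of $F_u$ with $j\le J$. The other terms involve only entries of $\mY u$, so $|F^+(\nu_i)|\le\omega^C\|\mY u\|$. The rational function $F^+/(\Theta-t)$ vanishes at infinity, and its only possible poles are simple ones at the $\nu_i$. Therefore
\begin{align*}
 F^+(z)=\bigl(\Theta(z)-t\bigr)\sum_{i\le J}\frac{F^+(\nu_i)}{\Theta'(\nu_i)(z-\nu_i)} .
\end{align*}
We compare residues at $\mu_j$ and apply \eqref{sizes}, \eqref{residue}, \eqref{nodes} and \eqref{gap}. This gives $|u_j|\le\omega^Ce^\Phi\|\mY u\|$ for $j\le J$. So $\mY$ is invertible, and $\|\mY\|\|\mY^{-1}\|\le\omega^Ce^\Phi$.

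\emph{Step 4: the operator.} Set
\begin{align}\label{optimal}
 \mA=\hat\xi^2\,\mY^{-1}D\mY,\qquad D=\operatorname{diag}(\nu_1,\dots,\nu_J,\mu_{J+1},\dots,\mu_{\lfloor d/2\rfloor}).
\end{align}
Step 3 bounds $\kappa(\mA)$. The eigenvalues are at most $\hat\xi^2\le\rho$. Those inherited from $\mL$ are at least $\pi^2/4$, and the others are at least $(n-10)^2/(1+n^2)\ge1/2$, because $J\le n/2$. Finally, for $u\in\ker\ell$,
\begin{align*}
 \hat\xi^{-2}F_{\mL u}(z)=zF_u(z)-\sum_jw_ju_j=zF_u(z).
\end{align*}
Thus $\mY\mL u=\hat\xi^2D\mY u$, which is \eqref{agree}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{main}. Two regimes deserve mention. Suppose that $\kappa\to\infty$ and $\log\kappa=o(n)$. Since $\Phi/\Omega\to1$ when $\Omega=o(n)$, the least spectral radius of an exact method with positive spectrum and condition number at most $\kappa$ is
\begin{align}\label{law}
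 (1+o(1))\,\frac{n^4}{4\log^2\kappa}.
\end{align}
At the other end of the range, $\kappa_*(n,n^2)=\exp\bigl((4G-2)n/\pi+\mathcal O(\log n)\bigr)$, and $e^{(4G-2)/\pi}=1.698\ldots$.

\begin{remark}
By \eqref{agree}, the operator \eqref{optimal} has the form $\mA u=-u''+u''(1)\tilde Q$ for a polynomial $\tilde Q$ of degree at most $d$. It is therefore a tau method with one tau polynomial for each parity, as in \citet{bur}. On $W_n$ it differs from the operator of \citet{for} by a term of rank at most two.
\end{remark}

\begin{remark}
\citet{qin} works with the coefficients of $u\in W_n$ in the basis $T_j-T_{j+2}=2(1-x^2)U_j$. Their Euclidean norm is a multiple of the $L^2$ norm of $u$ with weight $(1-x^2)^{-3/2}$. By Markov's inequality and the bound $\|u\|_\infty\le(n+1)\|u\|$, it differs from $\|u\|$ by a factor of at most $n^C$. The same is true of the Chebyshev coefficients. For operators on $W_n$, \eqref{main} thus holds in these coordinates as well, with the error term $C\log n$.
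\end{remark}

\section{ADI method}\label{sec:adi}

Let $A$ be the matrix of $\mA$ in an orthonormal basis, so that the Frobenius norm of $X$ in \eqref{sylvester} is the $L^2$ norm on the square. Consider $k$ ADI steps with complex shifts $p_j,-q_j\notin\sigma(A)$. The error is
\begin{align*}
 X-X_k=s(A)(X-X_0)\,\tilde s(A)^T,\qquad s(z)=\prod_{j=1}^k\frac{z-q_j}{z-p_j},\quad\tilde s(z)=\frac1{s(-z)} .
\end{align*}
The worst reduction factor over all initial errors is $\|s(A)\|\|\tilde s(A)\|$. The algorithm of \citet{qin} applies the iteration to $A^{-1}$, which produces another rational function of degree at most $k$. We allow any such function.

Theorem~\ref{thm:upper} replaces $n^4$ by $n^2$, which halves the number of steps predicted from the spectrum. The next result shows that this saving is never realized in the worst case.

\begin{theorem}\label{thm:adi}
Let $\mA$ be exact to degree $n$, and let $0<\epsilon\le1/5$. Let $s\not\equiv0$ be a rational function of degree at most $k\ge1$ such that $s$ and $\tilde s$ have no pole in $\sigma(\mA)$. If $\|s(\mA)\|\|\tilde s(\mA)\|\le\epsilon$, then \eqref{mainadi} holds.
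\end{theorem}

\begin{proof}
We may assume $n>46(k+1)^2$. Take $d=n$, put $\alpha=\|s(\mA)\|$ and $\beta=\|\tilde s(\mA)\|$, and write $s=r_1/r_2$ in lowest terms. The space
\begin{align*}
 Z=\{u\in W:\ \ell(\mL^iu)=0\text{ for }0\le i<k\}
\end{align*}
has codimension at most $k$ in $W$. By \eqref{agree}, $\mA^i=\mL^i$ on $Z$ for $i\le k$. Hence $\|r_1(\mL)u\|\le\alpha\|r_2(\mL)u\|$ for $u\in Z$. The span of any $k+1$ of the $e_j$ contains a nonzero element of $Z$, so at most $k$ eigenvalues have $|r_1(\lambda_j)|>\alpha|r_2(\lambda_j)|$. The same argument applies to $\tilde s$. Thus all but at most $2k$ eigenvalues of $\mL$ satisfy
\begin{align}\label{good}
 |s(\lambda_j)|\le\alpha,\qquad|\tilde s(\lambda_j)|\le\beta .
\end{align}

Let $a=8\pi(k+1)^2$. For $a\le\xi\le N/a$, \eqref{slope} gives $-\xi\phi'(\xi)\ge a/2$. In the variable $\log\lambda$, this range has length $\Delta=2\log(N/a^2)$, and
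\begin{align}\label{range}
 \Delta-1\ge4\log\frac n{46(k+1)^2}>0 .
\end{align}
By Lemma~\ref{lem:eig}, each subinterval of length $1/(k+1)$ contains at least $a/(4\pi(k+1))-1=2k+1$ eigenvalues. One of them satisfies \eqref{good}. Using $k+1$ equally spaced subintervals, we find eigenvalues $x_0<\dots<x_k$ that satisfy \eqref{good} and
\begin{align*}
 \log(x_{i+1}/x_i)\ge h:=\min\{2\pi,(\Delta-1)/k\}.
\end{align*}

Let $H$ be the matrix with entries $H_{il}=2\sqrt{x_ix_l}/(x_i+x_l)$. In the identity
\begin{align*}
 \frac{1-s(x)\tilde s(y)}{x+y}=\frac1{r_2(x)r_1(-y)}\cdot\frac{r_2(x)r_1(-y)-r_1(x)r_2(-y)}{x+y},
\end{align*}
the last factor is a polynomial of degree less than $k$ in each variable. So the matrix $H-\operatorname{diag}(s(x_i))H\operatorname{diag}(\tilde s(x_i))$ has rank at most $k$ and is singular. It follows that $\alpha\beta\|H\|\|H^{-1}\|\ge1$.

Row sums give $\|H\|\le1+2\sum_{m\ge1}\operatorname{sech}(mh/2)\le1+2\pi/h$. Cauchy's inversion formula reads $H^{-1}=\Gamma H\Gamma$, where $\Gamma$ is diagonal and $\Gamma_{ii}=\prod_{l\ne i}(x_i+x_l)/(x_i-x_l)$. Hence $\|\Gamma\|\le\prod_{m\ge1}\coth^2(mh/2)$. By Gauss's product identity and Poisson summation,
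\begin{align*}
 \prod_{m\ge1}\tanh\frac{mh}2=\sum_{m\in\mathbb Z}(-1)^me^{-hm^2}
 =\sqrt{\frac\pi h}\sum_{m\in\mathbb Z}e^{-\pi^2(m+1/2)^2/h}\ge2\sqrt{\frac\pi h}\,e^{-\pi^2/(4h)} .
\end{align*}
Combining these estimates, we obtain
\begin{align*}
 \frac1\epsilon\le\|H\|^2\|\Gamma\|^2\le\Bigl(\frac{h+2\pi}{4\pi}\Bigr)^2e^{\pi^2/h}\le e^{\pi^2/h}.
\end{align*}
Since $e^{\pi/2}<5$, this excludes $h=2\pi$. Thus $h=(\Delta-1)/k$, and \eqref{range} gives \eqref{mainadi}.
\end{proof}

If $\log(1/\epsilon)=n^{o(1)}$, then \eqref{mainadi} implies $k\ge(4/\pi^2-o(1))\log n\log(1/\epsilon)$. The symmetric method with Zolotarev shifts needs at most $(4/\pi^2)(\log n+\mathcal O(1))\log(4/\epsilon)$ steps \citep{for}. So the constant $4/\pi^2$ is optimal when $\epsilon\to0$ in this range, and a change of test space can improve only lower-order terms. The bounded iteration count in \citet[Theorem~1]{qin} assumes a smooth initial error. Theorem~\ref{thm:adi} shows that no exact discretization achieves such a count in $L^2$ for all initial errors.

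\section{Extensions}\label{sec:more}

\subsection{Nonpolynomial discretizations}\label{subsec:general}

Mapped methods, splines and finite elements need not be exact on polynomials of high degree. We now replace exactness by accuracy. Fix $R>1$. Let $\mathcal H_R$ be the space of bounded analytic functions in the open Bernstein ellipse with parameter $R$ that vanish at $\pm1$, with the supremum norm $\|\cdot\|_R$. Let $\mG f$ be the solution of $-u''=f$, $u(\pm1)=0$, so that $\|\mG\|=4/\pi^2$.

A \emph{scheme} consists of a finite-dimensional space $V\subset L^2$ of any dimension, a linear map $\Pi:\mathcal H_R\to V$ that represents the data, and an invertible operator $\mA$ on $V$. It has \emph{accuracy} $\epsilon$ if
\begin{align*}
 \|\Pi f-f\|+\|\mA^{-1}\Pi f-\mG f\|\le\epsilon\|f\|_R,\qquad f\in\mathcal H_R .
\end{align*}
Let $\rho_*(\epsilon,\kappa)$ be the infimum of the spectral radius of $\mA$ over all schemes with accuracy $\epsilon$, positive spectrum and $\kappa(\mA)\le\kappa$.

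\begin{theorem}\label{thm:general}
Fix $R>1$ and put $m=\log(1/\epsilon)/\log R$. If $\epsilon\to0$ and $\kappa\to\infty$ with $\log\kappa=o(m)$, then
\begin{align*}
 \rho_*(\epsilon,\kappa)=(1+o(1))\,\frac{m^4}{4\log^2\kappa}.
\end{align*}
For each fixed $\kappa\ge1$, there is $c_\kappa>0$ such that $\rho_*(\epsilon,\kappa)\ge c_\kappa m^4$ for all sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$. For the lower bound, let $n=\lfloor(1-\alpha)m\rfloor$, $\Omega=(1+\alpha)\log\kappa$ and $\rho=n^4/(4\Omega^2)$. For small $\epsilon$ we have $\rho\ge n^2$. Suppose that a scheme has accuracy $\epsilon$, $\sigma(\mA)\subset(0,\rho]$ and $\kappa(\mA)\le\kappa$. Bernstein's inequality gives $\|f\|_R\le R^n\|f\|_\infty\le(n+1)R^n\|f\|$ for $f\in W_n$. Hence, for small $\epsilon$,
\begin{align*}
 \|\Pi f-f\|+\|\mA^{-1}\Pi f-\mG f\|\le\delta\|f\|\quad(f\in W_n),\qquad
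 \delta=(n+1)\epsilon^\alpha\le\frac1{16\kappa^2n^6}.
\end{align*}

We use the notation of the proof of Theorem~\ref{thm:lower}(i) and may again assume $J\ge1$. The restriction of $\Pi$ to $W$ has norm at most $2$ and a left inverse $\Pi^+:V\to W$ of norm at most $2$. If $u\in\ker\ell$, then $f=\mL u$ satisfies $\mG f=u$. Since $\|\mA\|\le\kappa\rho$,
\begin{align*}
 \|(\mA\Pi-\Pi\mL)u\|\le\kappa\rho\,\|\Pi u-\mA^{-1}\Pi f\|\le\kappa\rho\delta(1+\lambda_1)\|u\|\le\kappa\rho\delta n^4\|u\| .
\end{align*}
Let $\mP$ be the orthogonal projection of $W$ onto $\ker\ell$, and put $\tilde\mA=\mA-(\mA\Pi-\Pi\mL)\mP\Pi^+$. Then $\tilde\mA\Pi=\Pi\mL$ on $\ker\ell$. Also $\|\tilde\mA-\mA\|\le\rho/(32\kappa J^2)$, because $J\le n/2$. By a Neumann series, $\tilde\mA-z$ is invertible for $|\zeta|\le r$ and satisfies \eqref{resolvent} with an extra factor of $2$. Now replace \eqref{sens} by
\begin{align*}
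 S(z)=\bigl\langle\Pi^+(\tilde\mA-z)^{-1}\Pi(\mL-z)v,\,v\bigr\rangle .
\end{align*}
The operator in this formula still fixes $\ker\ell$, tends to the identity as $z\to\infty$, and annihilates $e_j$ at $z=\lambda_j$ when $\zeta_j\le r$. So \eqref{jensen} holds, and $\log\kappa\ge\Omega-C\log(2+\Omega)$. This is false once $\kappa\ge\kappa_0(\alpha)$, and therefore
\begin{align*}
 \rho_*(\epsilon,\kappa)\ge\frac{\lfloor(1-\alpha)m\rfloor^4}{4(1+\alpha)^2\log^2\kappa}.
\end{align*}
The claim for fixed $\kappa$ follows by taking $\alpha=1/2$ and replacing $\kappa$ with $\max\{\kappa,\kappa_0(1/2)\}$.

For the upper bound, let $n=\lceil(1+\alpha)m\rceil$, $\Omega=(1-\alpha)\log\kappa$ and $\rho=n^4/(4\Omega^2)$. Take $\mA$ from Theorem~\ref{thm:upper}, and let $\Pi$ be the orthogonal projection onto $W_n$. Since $\Omega\to\infty$ and $\Phi/\Omega\to1$, we eventually have $\kappa(\mA)\le\kappa$ and $\|\mA^{-1}\|\le2\kappa$. By exactness, both $\Pi f-f$ and $\mA^{-1}\Pi f-\mG f$ vanish for $f\in W_{n-2}$. For $f\in\mathcal H_R$, Chebyshev truncation \citep[Theorem~8.2]{tre} followed by subtraction of a linear function gives $\operatorname{dist}(f,W_{n-2})\le C_RR^{-n}\|f\|_R$. So the scheme has accuracy $(2+2\kappa)C_RR^{-n}$, which is eventually less than $\epsilon$. Letting $\alpha\to0$ completes the proof.
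\end{proof}

In particular, consider schemes with $n$ unknowns, positive spectrum and bounded $\kappa$. If their accuracy improves geometrically in $n$, their stiffness is at least of order $n^4$. If their stiffness is $\mathcal O(n^2)$, they converge no faster than $\exp(-\mathcal O(\sqrt n))$.

\subsection{Other boundary conditions and orders}\label{subsec:order}

\citet{qin} also treats Neumann and Robin conditions, where complex eigenvalues appear, and a fourth-order equation. For such problems we prove a lower bound of the same form as \eqref{law}, without a sharp constant. A polynomial with zeros of order at least $m$ at $\pm1$ satisfies every homogeneous endpoint condition on the derivatives of order less than $m$. The next statement therefore does not depend on the boundary conditions.

\begin{theorem}\label{thm:order}
Let $m\ge1$ be an integer. Let $V\subset L^2$ be a finite-dimensional space that contains all polynomials of degree at most $n$ divisible by $(1-x^2)^m$. Let $\mA$ be an operator on $V$ with $\mA u=u^{(m)}$ for those divisible by $(1-x^2)^{2m}$. Suppose that $\kappa=\kappa(\mA)$ is finite and $m(\lceil\log(2\kappa)\rceil+1)\le n/4$. Then the spectral radius of $\mA$ satisfies
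\begin{align*}
 \rho\ge c_m\bigl(n^2/\log(2\kappa)\bigr)^m,
\end{align*}
where $c_m>0$ depends only on $m$.
\end{theorem}

\begin{proof}
Put $k=\lceil\log(2\kappa)\rceil$ and $r=m(k+1)$. Let $u=(1-x^2)^rq$, where $q$ has degree at most $n'=n-2r\ge n/2$. Then $\mA^ku=u^{(mk)}$. Markov's inequality and \eqref{bf} give
\begin{align*}
 2^rr!\,|q(1)|=|u^{(r)}(1)|\le n^{2m}(n+1)\|u^{(mk)}\|\le2n^{2m+1}\kappa\rho^k\|u\| .
\end{align*}
Expand $q$ in the orthonormal polynomials for the weight $(1-x^2)^{2r}$. Their values at $1$ \citep[\S\S18.3, 18.6]{nist} give
\begin{align*}
 \max_q\frac{|q(1)|^2}{\|u\|^2}=\sum_{i=0}^{n'}\frac{(2i+4r+1)\,(i+4r)!}{2^{4r+1}\,((2r)!)^2\,i!}
 \ge\frac{(n')^{4r+2}}{2^{4r}((2r)!)^2(4r+2)} .
\end{align*}
Since $(2r)!/r!\le(2r)^r$, we obtain
\begin{align*}
 \kappa\rho^k\ge\frac1{4(16r)^m\sqrt{4r+2}}\Bigl(\frac{n^2}{16r}\Bigr)^{mk}.
\end{align*}
Now take $k$-th roots. We have $\kappa^{1/k}\le e$ and $r\le Cm\log(2\kappa)$, and the $k$-th root of the first factor on the right is bounded below in terms of $m$ alone.
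\end{proof}

\section{Concluding remarks}\label{sec:final}

The reduction of the spectral radius achieved by the US method can be continued, but at an exponential price in conditioning. For the Dirichlet second derivative with positive spectrum and $\rho\ge n^2$, \eqref{main} gives this price up to a power of $2+\Omega$. The worst-case ADI count does not benefit to leading order, whatever price is paid.

Some questions remain. We have not determined the power of $\Omega$ in \eqref{main}, or the rate for $\rho<n^2$. We do not claim that the constant in Theorem~\ref{thm:lower}(ii) is sharp, and we give no matching construction for Theorem~\ref{thm:order} in general. Finally, the tau polynomials of Theorem~\ref{thm:upper} were not designed for sparsity. It would be interesting to know whether \eqref{law} can be attained by banded matrices in a recombined Chebyshev basis.

\begin{thebibliography}{99}
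\small

\bibitem[Adcock et~al.(2014)]{adc}
Adcock, B., Hansen, A.~C. and Shadrin, A. (2014) A stability barrier for reconstructions from Fourier samples. \emph{SIAM J. Numer. Anal.}, 52, 125--139.

\bibitem[Beckermann and Gryson(2010)]{gry}
Beckermann, B. and Gryson, A. (2010) Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. \emph{Constr. Approx.}, 32, 393--428.

\bibitem[Beckermann and Townsend(2017)]{bec}
Beckermann, B. and Townsend, A. (2017) On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38, 1227--1248.

\bibitem[Borwein and Erd\'elyi(1995)]{bor}
Borwein, P. and Erd\'elyi, T. (1995) \emph{Polynomials and Polynomial Inequalities}. Springer.

\bibitem[Burns et~al.(2026)]{bur}
Burns, K.~J., Fontana, I., Lecoanet, D. and Vasil, G.~M. (2026) Characterization of the tau spectrum for eigenvalue problems. arXiv:2610.40307.

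\bibitem[Charalambides and Waleffe(2008)]{cha}
Charalambides, M. and Waleffe, F. (2008) Spectrum of the Jacobi tau approximation for the second derivative operator. \emph{SIAM J. Numer. Anal.}, 46, 280--294.

\bibitem[Dubiner(1987)]{dub}
Dubiner, M. (1987) Asymptotic analysis of spectral methods. \emph{J. Sci. Comput.}, 2, 3--31.

\bibitem[Fortunato and Townsend(2020)]{for}
Fortunato, D. and Townsend, A. (2020) Fast Poisson solvers for spectral methods. \emph{IMA J. Numer. Anal.}, 40, 1994--2018.

\bibitem[Freudenberg and Looze(1985)]{fre}
Freudenberg, J.~S. and Looze, D.~P. (1985) Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control}, 30, 555--565.

\bibitem[Kosloff and Tal-Ezer(1993)]{kos}
Kosloff, D. and Tal-Ezer, H. (1993) A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction. \emph{J. Comput. Phys.}, 104, 457--469.

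\bibitem[Mehrmann and Xu(1996)]{meh}
Mehrmann, V. and Xu, H. (1996) An analysis of the pole placement problem. I. The single-input case. \emph{Electron. Trans. Numer. Anal.}, 4, 89--105.

\bibitem[Olver et~al.(2010)]{nist}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F. and Clark, C.~W., eds (2010) \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Olver and Townsend(2013)]{olv}
Olver, S. and Townsend, A. (2013) A fast and well-conditioned spectral method. \emph{SIAM Rev.}, 55, 462--489.

\bibitem[Platte et~al.(2011)]{pla}
Platte, R.~B., Trefethen, L.~N. and Kuijlaars, A.~B.~J. (2011) Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.}, 53, 308--318.

\bibitem[Qin(2025)]{qin}
Qin, O. (2025) An optimal complexity spectral solver for the Poisson equation. arXiv:2502.16805.

\bibitem[Tal-Ezer(1986)]{tal}
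Tal-Ezer, H. (1986) A pseudospectral Legendre method for hyperbolic equations with an improved stability condition. \emph{J. Comput. Phys.}, 67, 145--172.

\bibitem[Trefethen(2013)]{tre}
Trefethen, L.~N. (2013) \emph{Approximation Theory and Approximation Practice}. SIAM.

\bibitem[Trefethen and Embree(2005)]{emb}
Trefethen, L.~N. and Embree, M. (2005) \emph{Spectra and Pseudospectra}. Princeton University Press.

\bibitem[Trefethen and Trummer(1987)]{tru}
Trefethen, L.~N. and Trummer, M.~R. (1987) An instability phenomenon in spectral methods. \emph{SIAM J. Numer. Anal.}, 24, 1008--1023.

\bibitem[Vandeven(1990)]{van}
Vandeven, H. (1990) On the eigenvalues of second-order spectral differentiation operators. \emph{Comput. Methods Appl. Mech. Engrg.}, 80, 313--318.

\bibitem[Weideman and Trefethen(1988)]{wei}
Weideman, J.~A.~C. and Trefethen, L.~N. (1988) The eigenvalues of second-order spectral differentiation matrices. \emph{SIAM J. Numer. Anal.}, 25, 1279--1298.

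\end{thebibliography}
\end{document}
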